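# Structured Ranking Inference in Linear Time after Sorting, for a Fixed Number of Relevance Grades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-margin training of a ranker repeatedly searches for the ranking that most violates the margin. For NDCG with binary relevance, $n$ documents and cutoff $k$, Chakrabarti, Khanna, Sawant and Bhattacharyya gave an $O(n\log n+k^2)$ bound for this search. Later optimal algorithms assume binary relevance and a convex discount, which excludes cutoffs. We show that, for any fixed number of relevance grades and any cutoff, the search can be done exactly and deterministically in $O(n)$ time once the scores are sorted. The discount may be the usual logarithmic one, or any sequence with a fixed number of convex or concave pieces. The total time, $O(n\log n)$, is optimal in the worst case. The step after sorting can also run in $O(\log^2 n)$ parallel time with linear work. For binary relevance, the same algorithm handles nonnegative combinations of AUC, average precision, precision and logarithmic NDCG with a fixed number of cutoffs. The key is a proximity result: discarding every other document and every other rank changes the composition of each prefix of an optimal ranking by only a constant, after rescaling.

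**Keywords:** Structured learning to rank, loss-augmented inference, graded relevance, assignment problem.

## 1. INTRODUCTION

A structured SVM for ranking has one constraint for each ordering of the documents of each query. Cutting plane training [2] therefore relies on an "argmax" routine, also called loss-augmented inference, which maximizes model score plus ranking loss. Without the loss, this routine is a sort. We ask how much the loss adds to that cost when the measure is NDCG with several relevance grades and a cutoff.

### 1.1 Existing algorithms

Let a query have $n$ documents. When relevance is binary, let $n^+$ be good and $n^-$ bad. Exact approaches fall into three groups.

**Merging.** Yue *et al.* [3] sort the good and bad documents and merge the two lists, which takes $O(n\log n+n^+n^-)$ time for average precision. Chakrabarti *et al.* [1] adapt this to NDCG. Their bounds are $O(n\log n+k^2)$ with cutoff $k$ and $O(n\log n+n^+n^-)$ without one. With $L$ grades, the corresponding dynamic programming table has up to order $n^L$ cells.

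**Divide and conquer.** Mohapatra *et al.* [4] obtain $O(n\log n^+ + n^+\log n^-)$ time for a class of binary losses, with a matching comparison lower bound when $n^->n^+$. Their class includes average precision and NDCG with a convex discount. They also point out that the greedy step in [1] needs convexity. A cutoff generally destroys convexity.

**Assignment.** DORM [5] allows graded relevance. It uses a different feature map and solves a general assignment problem in $O(n^3)$ time. Related structured assignment problems have faster solutions. Colini-Baldeschi *et al.* [6] take $O(n^2(L+\log n))$ time for $L$ types of advertisement, each with its own discount curve. Aggarwal *et al.* [7] take near-linear time for bitonic Monge arrays.

### 1.2 Our contributions

Our main contribution is an exact algorithm, HalveMerge, which runs in $O(n)$ time after sorting (Section 3.3). It requires a fixed number $L$ of grades and a discount with a fixed number $p$ of convex or concave pieces. Logarithmic discounts have $p\le3$ for every cutoff. Thus the $k^2$ term of [1] disappears, as do the restriction to binary relevance in [1, 4] and the restriction to convex discounts in [4]. We know of no earlier algorithm that reaches the sorting bound for graded NDCG.

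The algorithm solves a general class of assignment problems (Section 3.2). For fixed $L$, this class includes DORM with the smooth decay profile and discount used in [1], whose cost falls from $O(n^3)$ to $O(n\log n)$. It also includes nonnegative combinations of the standard binary criteria of Section 2.1, with a fixed number of cutoffs.

For fixed $L$ and $p$, we give a parallel version with linear work and $O(\log^2n)$ time. The constant in the linear bound is exponential in $L$, so we also give a version taking $O(pL^6n\log n)$ time for all $L$ and $p$ (Section 3.6). Finally, we show that $\Omega(n\log n)$ time is necessary on unsorted scores (Section 3.7).

Several ingredients are borrowed. Recursing on alternate rows is the idea behind SMAWK [8]. Refining a coarse optimum by means of a proximity bound follows Hochbaum and Shanthikumar [9], and coarse-to-fine solvers are common in optimal transport [10, 11]. Non-crossing trees appear in planar assignment with squared distances [12], and following a linear program through its optimal bases is classical. The new step is a proximity bound, independent of $n$, for halving documents and ranks together (Fact 3.4).

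## 2. BACKGROUND

### 2.1 Ranking evaluation criteria

Fix a query. Document $i$ has a feature vector $x_i$ and a grade $z_i$, and $L\ge2$ distinct grades occur. A ranking $y$ gives the documents distinct ranks $y(i)\in\{1,\dots,n\}$. Unlike [1], we count ranks from one.

Given a gain function $G$, a discount $D$ and the ideal DCG $Z>0$, the NDCG loss is
$$\Delta_{\rm NDCG}(y)=1-\frac1Z\sum_iG(z_i)D(y(i)).$$
A *logarithmic discount with cutoff $k$* is zero for $r>k$. For $r\le k$ it is either $1/\log_2(1+r)$ or, as in [1], $1/\log_2\max\{2,r\}$. Taking $k=n$ removes the cutoff.

For binary relevance, the gains are 0 and 1. Let $r_1<\dots<r_{n^+}$ be the ranks of the good documents. The AUC, average precision and precision losses are
$$\frac{1}{n^+n^-}\sum_g(r_g-g),\qquad 1-\frac1{\min\{k,n^+\}}\sum_{g:r_g\le k}\frac g{r_g},\qquad 1-\frac{|\{g:r_g\le k\}|}{k}.$$

### 2.2 Structured ranking basics

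For a model $w$ and a feature map $\phi$, the argmax problem is
$$\max_y H(y),\qquad H(y)=w^\top\phi(x,y)+\Delta(y).\tag{1}$$
We allow the ideal ranking as a candidate. If it is the maximizer, no constraint is violated.

We take the scores $s_i=w^\top x_i$ and the tables of gains and discounts as given. Arithmetic operations and comparisons have unit cost.

### 2.3 Transportation basics

We use the following standard facts [14]. Given a weight matrix $M$, a *plan* is a nonnegative matrix $P$ with prescribed row and column sums. It is *optimal* if it maximizes $\sum_{i,r}M(i,r)P(i,r)$.

Potentials $(u,v)$ are *feasible* if $u_i+v_r\ge M(i,r)$ for all $i,r$. Pairs attaining equality are *tight*. A plan supported on the tight pairs of feasible potentials is optimal. Conversely, there are feasible potentials whose tight pairs support every optimal plan. When all row and column sums are one, some optimal plan is a permutation matrix.

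## 3. ALGORITHMS AND ANALYSIS

### 3.1 Feature maps

Let $y_{ij}=1$ if $i$ precedes $j$, and $y_{ij}=-1$ otherwise. Let $\Pi$ be the number of pairs with $z_i>z_j$. We consider
$$\phi_{\rm po}(x,y)=\frac1\Pi\sum_{z_i>z_j}y_{ij}(x_i-x_j),\qquad \phi_{\rm dorm}(x,y)=\sum_iA(y(i))x_i,$$
where the decay profile $A$ is strictly decreasing. For binary relevance, $\phi_{\rm po}$ is the map used in [1, 3, 4].

Sort the documents of each grade by nonincreasing score, and call the resulting lists *chains*. A ranking is *ordered* if it respects every chain. The first assertion below is the familiar swap property of [1, 3].

**Fact 3.1.** *Suppose $\Delta$ depends only on the sequence of grades in the ranking. For either feature map, (1) has an ordered maximizer. On ordered rankings,*
$$w^\top\phi(x,y)=\text{const}+\sum_is_iA(y(i)),$$
*where for $\phi_{\rm po}$ we put $A(r)=(n+1-2r)/\Pi$.*

*Proof.* Fix the sequence of grades. Under $\phi_{\rm po}$, the coefficient of the score at a position is $1/\Pi$ times the number of later positions of other grades minus the number of earlier ones. Under $\phi_{\rm dorm}$, the coefficient at position $r$ is $A(r)$. In both cases the coefficients are nonincreasing along the positions of one grade. By the rearrangement inequality, filling these positions in chain order is optimal.

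The formula is immediate for $\phi_{\rm dorm}$. For $\phi_{\rm po}$, sum "earlier score minus later score" over all pairs of documents. The result is $\sum_i(n+1-2y(i))s_i$. Pairs of different grades contribute $\Pi\,w^\top\phi_{\rm po}$. In an ordered ranking, each remaining pair contributes the constant $|s_i-s_j|$. □

### 3.2 Loss functions as structured matrices

A sequence $\psi$ is *convex in $A$* on an interval of ranks if the piecewise linear function through the points $(A(r),\psi(r))$ is convex there. Concavity is defined likewise.

Call an $n\times n$ matrix $M$ an *$(L,p)$-matrix* if it has the following two properties, for some strictly decreasing $A$.

- **(C)** The rows are partitioned into at most $L$ ordered chains. If $i$ precedes $j$ in a chain, then $M(i,r)-M(j,r)$ is nonincreasing in $r$.
- **(P)** The columns are partitioned into at most $p$ intervals, called *pieces*. For any two rows and any piece, the difference of the rows is convex or concave in $A$ on that piece.

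Both properties pass to submatrices. The *weight* of a ranking is $\sum_iM(i,y(i))$.

**Fact 3.2.** *In each case below there is an $(L,p)$-matrix whose weight equals $H$, up to a constant, on ordered rankings. Its entries can be computed in constant time.*

- *(a) The map $\phi_{\rm po}$ with NDCG, when $D$ is convex or concave in $r$ on each of $p$ intervals covering the ranks. Logarithmic discounts with any cutoff have $p\le3$.*
- *(b) The map $\phi_{\rm dorm}$ with NDCG, when $D$ is convex or concave in $A$ on each of $p$ such intervals. For $A(r)=r^{-1/2}$ and the discount of [1], with any cutoff, $p\le4$.*
- *(c) The map $\phi_{\rm po}$ with binary relevance and a nonnegative combination of AUC, average precision, precision and logarithmic NDCG losses. If $h$ distinct cutoffs occur, then $p\le h+2$.*

*Proof.* For (a) and (b), set
$$M(i,r)=s_iA(r)-G(z_i)D(r)/Z.$$
Two rows of one chain differ by $(s_i-s_j)A(r)$, which gives (C). Any two rows differ by a linear combination of $A$ and $D$, which gives (P). Here we use that $A$ is affine in $r$ in case (a).

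Logarithmic discounts are convex on each of $\{1\}$, $[2,k]$ and $[k+1,n]$. For the example in (b), the slope $dD/dA$ on $[2,k]$ is a positive multiple of $\sqrt r/\ln^2r$. This is monotone on either side of $r=e^4$, so one more piece suffices.

For (c), break the ranks after 1 and after each cutoff. The loss has the form
$$\text{const}-\sum_g\bigl(D_1(r_g)+gD_2(r_g)\bigr),$$
where $D_2$ is nonincreasing and both $D_1$ and $D_2$ are convex on every piece. If $i$ is the $g$th good document in its chain, set $M(i,r)=s_iA(r)-D_1(r)-gD_2(r)$. If $i$ is bad, set $M(i,r)=s_iA(r)$.

Good rows $i,j$ with chain indices $g<g'$ differ by $(s_i-s_j)A+(g'-g)D_2$, which is nonincreasing and convex on every piece. Two bad rows, taken in chain order, differ by a nonincreasing affine function. A good row minus a bad row is concave on every piece. □

By Facts 3.1 and 3.2, it suffices to find an ordered ranking of maximum weight in an $(L,p)$-matrix.

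### 3.3 New algorithm HalveMerge

Put
$$W=(L+1)\bigl(L(p-1)+3\bigr).$$

**Fact 3.3 (main result).** *Given the chains of an $(L,p)$-matrix and constant-time access to its entries, HalveMerge finds an ordered ranking that has maximum weight among all rankings. It is deterministic and takes time*
$$O\bigl(L^2(2W+1)^{L-1}\,n\bigr).$$
*Hence, for fixed $L$ and $p$, each problem in Fact 3.2 is solved in $O(n)$ time after sorting, uniformly in the cutoffs.*

We begin with the generic dynamic program. Let chain $C_\ell$ consist of the rows $i_{\ell,1},\dots,i_{\ell,n_\ell}$. An ordered ranking is determined by its *prefix counts*
$$N_\ell(r)=|\{i\in C_\ell:y(i)\le r\}|.$$
For an integer vector $m$ with $0\le m_\ell\le n_\ell$ and $\sum_\ell m_\ell=r$, let $S_r[m]$ be the best weight of an ordered prefix with counts $m$. Writing $e_\ell$ for a unit vector, we have $S_0[0]=0$ and
$$S_r[m]=\max_{\ell:m_\ell>0}\bigl\{S_{r-1}[m-e_\ell]+M(i_{\ell,m_\ell},r)\bigr\}.\tag{2}$$

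We use a smaller instance to decide which cells to fill. Keep the second, fourth, sixth, … row of each chain. This leaves $n'=\sum_\ell\lfloor n_\ell/2\rfloor$ rows, where $0\le n-2n'\le L$. Keep the columns $2,4,\dots,2n'$, and call the resulting $(L,p)$-matrix $M'$.

Let $y'$ be an ordered optimal ranking for $M'$, with prefix counts $N'_\ell$. Define the predicted counts
$$\widehat N_\ell(r)=2N'_\ell\bigl(\min\{\lfloor r/2\rfloor,n'\}\bigr).\tag{3}$$
The *band* at rank $r$ consists of the states $m$ with $|m_\ell-\widehat N_\ell(r)|\le W$ for all $\ell$.

```
HalveMerge(M)
1: if n = 0 then return the empty ranking
2: y' ← HalveMerge(M')
3: compute the predicted counts (3) from y'
4: S_0[0] ← 0
5: for r = 1, ..., n do
6:    for each state m in the band at rank r do
7:       compute S_r[m] by (2), reading cells outside the band as −∞
8: return the ranking traced back from S_n[(n_1, ..., n_L)]
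```
**Figure 1: HalveMerge pseudocode.**

**Fact 3.4.** *For every ordered optimal ranking $y'$ of $M'$, some ordered optimal ranking of $M$ satisfies $|N_\ell(r)-\widehat N_\ell(r)|\le W$ for all $\ell$ and $r$.*

This is proved in Sections 3.4 and 3.5.

*Proof of Fact 3.3.* By induction, line 2 returns an ordered optimum of $M'$. Lines 4–8 find the best ordered ranking inside the band. By Fact 3.4, it is optimal for $M$.

The coordinates of a state sum to $r$, so the band has at most $(2W+1)^{L-1}$ states at each rank. Each takes $O(L^2)$ time, including indexing. Submatrices need not be stored: at recursion depth $d$, an entry is read by multiplying its chain index and its column index by $2^d$. Finally, $n'\le n/2$, so the sizes of all the instances sum to at most $2n$. □

### 3.4 The structure of tight trees

View rows and columns as the two sides of a complete bipartite graph. Call $M$ *generic* if its entries have nonzero alternating sum around every simple cycle. In this subsection $M$ is a generic $(L,p)$-matrix.

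A cycle of tight pairs would have alternating sum zero, so the tight pairs of any feasible potentials form a forest. When this forest is a spanning tree, we call it a *tight tree*.

**Fact 3.5.** *Let $T$ be a tight tree.*

- *(a) If row $i$ precedes row $j$ in a chain, every neighbor of $i$ is at most every neighbor of $j$.*
- *(b) There are no distinct rows $i,j$ and columns $r_1<r_2<r_3<r_4$ in one piece such that $i$ is adjacent to $r_1,r_3$ and $j$ is adjacent to $r_2,r_4$.*

*Proof.* Let $(u,v)$ be the potentials of $T$, and put
$$\psi(r)=(M(i,r)-u_i)-(M(j,r)-u_j).$$
Then $\psi\ge0$ at neighbors of $i$ and $\psi\le0$ at neighbors of $j$. If $\psi$ vanishes at a neighbor of either row, that column is adjacent to both. This can happen for at most one column, since $T$ has no 4-cycle.

For (a), $\psi$ is nonincreasing by (C). If a neighbor of $j$ were smaller than a neighbor of $i$, then $\psi$ would vanish at both.

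For (b), apply (P). If $\psi$ is convex, then $\psi(r_2),\psi(r_4)\le0\le\psi(r_3)$ forces all three values to be zero. If $\psi$ is concave, then $\psi(r_1),\psi(r_3)\ge0\ge\psi(r_2)$ does the same. □

Say that a row *straddles* $r$ if it has a neighbor at most $r$ and a neighbor greater than $r$. By Fact 3.5(a), at most one row in each chain straddles a given $r$.

We now regard the two instances as transportation problems on the same matrix $M$. The coarse masses $(\mu^0,\nu^0)$ are 2 on kept rows and columns and 0 elsewhere. The full masses $(\mu^1,\nu^1)$ are 1 everywhere. Put $\dot\mu=\mu^1-\mu^0$ and $\dot\nu=\nu^1-\nu^0$. These vectors have the same total, and:

- $\dot\mu$ alternates $+1,-1,\dots$ along each chain;
- $\dot\nu$ alternates $+1,-1,\dots$ on the first $2n'$ columns, and equals $+1$ on the remaining columns, of which there are at most $L$.

A signed matrix supported on a spanning tree is determined by its row and column sums, as one sees by removing leaves. Any sums with equal totals can be attained. Let $Y_T$ be the signed matrix supported on $T$ with sums $(\dot\mu,\dot\nu)$. For any matrix $P$, write
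$$N_\ell(r;P)=\sum_{i\in C_\ell}\sum_{j\le r}P(i,j).$$

**Fact 3.6.** *For every tight tree $T$ and all $\ell,r$, we have $|N_\ell(r;Y_T)|\le W$.*

*Proof.* By Fact 3.5(a), the rows of $C_\ell$ whose neighbors are all at most $r$ form a prefix of the chain. Their contribution is a sum of consecutive values of $\dot\mu$, so its absolute value is at most 1. If no row of $C_\ell$ straddles $r$, we are done.

Otherwise, let $i_0$ be the straddling row. Each component of $T-i_0$ contains exactly one neighbor of $i_0$. Color the component red if this neighbor is at most $r$, and blue otherwise. Color $i_0$ blue. Subtracting the red row sums from the red column sums cancels all edges inside red components, leaving
$$\sum_{j\le r}Y_T(i_0,j)=\dot\nu(\text{red columns})-\dot\mu(\text{red rows}).\tag{4}$$
Put $K=L(p-1)+2$. We show that the red columns form at most $K$ runs, and that the same holds for the red rows of each chain.

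*Splitting the tree.* Split $i_0$ into two copies, one taking its neighbors at most $r$ and the other taking the rest. This leaves two trees, one containing the red columns and the other the blue columns. Next split every row or copy into one copy for each piece in which it has neighbors.

A row or copy that meets $c$ pieces adds $c-1$ components and straddles at least $c-1$ boundaries between pieces. Each boundary is straddled at most once in each chain. The final forest therefore has at most $2+L(p-1)=K$ components. The columns of each component have one color and lie in one piece.

*Counting runs of columns.* Place the columns of a piece on a line. Whenever two of them are adjacent to the same vertex of the final forest, join them by a semicircle above the line.

Semicircles from different components share no endpoint. They also do not cross. For semicircles from different original rows, this is Fact 3.5(b). The only row that can have two copies in one piece is $i_0$, and the neighbors of its copies lie on opposite sides of the split at $r$.

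The components are thus drawn as disjoint connected sets in a half-plane. Paths in a half-plane with interlaced boundary endpoints must meet. So if we label each column by its component, the labels have no subsequence $a,b,a,b$ with $a\ne b$. A sequence on $c$ symbols with this property has at most $2c-1$ runs [13]. Summing over the pieces gives at most $2K-1$ runs of labels, and hence at most $K$ red runs.

*Counting runs of rows.* In $T$, choose for every row a neighbor of its own color. For $i_0$, this means a neighbor greater than $r$. Along any chain, the chosen columns are nondecreasing by Fact 3.5(a). Each chain therefore has at most $K$ red runs.

An alternating sequence of signs sums to $0$ or $\pm1$ over a run. The two terms on the right of (4) are therefore at most $K+L$ and $LK$ in absolute value. Including the prefix of $C_\ell$,
$$|N_\ell(r;Y_T)|\le1+K+L+LK=(L+1)(K+1)=W.\qquad\square$$

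### 3.5 From the coarse optimum to the full optimum

*Proof of Fact 3.4.* First let $M$ be generic. For $t\in[0,1]$, consider the masses $(\mu^0+t\dot\mu,\ \nu^0+t\dot\nu)$. All optimal plans for these masses are supported on one tight forest. The optimal plan $P(t)$ is therefore unique.

This forest extends to a tight tree. Choose a component, subtract $\tau$ from its row potentials, and add $\tau$ to its column potentials. All tight pairs stay tight. If the forest is disconnected, some row–column pair has exactly one end in the component. Moving $\tau$ away from zero in a suitable direction, and stopping at the first new equality, preserves feasibility and merges components. Repeat until the forest is connected.

For a tight tree $T$, let $P_T(t)$ be the signed matrix on $T$ with the masses at time $t$. It is affine in $t$, with slope $Y_T$. The set of $t\in[0,1]$ with $P_T(t)\ge0$ is a closed interval, possibly empty. On that interval $P_T(t)$ is optimal, so it equals $P(t)$.

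These finitely many intervals cover $[0,1]$. Subdividing at their endpoints shows that $P(1)-P(0)$ is a convex combination of matrices $Y_T$. Fact 3.6 now gives
$$|N_\ell(r;P(1))-N_\ell(r;P(0))|\le W.$$
By uniqueness, $P(0)$ is twice the permutation matrix of $y'$, placed on the kept rows and columns. Thus $N_\ell(r;P(0))=\widehat N_\ell(r)$. Also by uniqueness, $P(1)$ is a permutation matrix, and it is ordered by Fact 3.5(a). This settles the generic case.

For arbitrary $M$, define an ordered ranking $y^0$ of all $n$ rows as follows. Put each kept row $i$ at rank $2y'(i)$ and its chain predecessor at rank $2y'(i)-1$. Then append the last row of each chain of odd length.

Let $\epsilon\in\mathbb R^n$ be strictly decreasing along $y^0$, and set
$$M_\epsilon(i,r)=M(i,r)+\epsilon_iA(r).$$
Property (C) survives because $y^0$ is ordered. Property (P) survives because the added terms are linear in $A$. By the rearrangement inequality, $y'$ maximizes the added weight on the coarse instance, so it is still optimal there.

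The permitted vectors $\epsilon$ form a nonempty open cone. Since the values $A(r)$ are distinct, the alternating sum around any simple cycle is a nonconstant affine function of $\epsilon$. Avoiding finitely many hyperplanes, we can choose an arbitrarily small permitted $\epsilon$ for which $M_\epsilon$ is generic.

The optimum of $M_\epsilon$ is ordered and lies in the band of $y'$. There are finitely many rankings, so for sufficiently small $\epsilon$ it is also optimal for $M$. □

The perturbation is used only in the proof. HalveMerge may break ties arbitrarily.

### 3.6 Two variants

**Fact 3.7.** *For fixed $L$ and $p$, HalveMerge can be run in $O(\log^2n)$ time and $O(n)$ work on a concurrent-read, exclusive-write PRAM.*

*Proof.* The band has constant width, so each step of (2) is multiplication by a constant-size matrix in the $(\max,+)$ semiring. Multiply these matrices along a balanced binary tree, recording the maximizing middle states, and recover the best path from the top down. On an instance of size $m$, this takes $O(m)$ work and $O(1+\log m)$ time. The recovered states are the prefix counts needed in (3). There are $O(\log n)$ instances, of total size at most $2n$. □

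**Fact 3.8.** *For all $L$ and $p$, the problem of Fact 3.3 can be solved deterministically in $O(pL^6n\log n)$ time.*

*Proof.* We replace the dynamic program by a flow computation inside the same band.

Create nodes $(\ell,r)$. For each rank $r$, create a source of supply one, with zero-gain arcs to all the nodes $(\ell,r)$. Give $(\ell,n)$ demand $n_\ell$. For $r<n$, a *chain arc* from $(\ell,r)$ to $(\ell,r+1)$ carries the flow $N_\ell(r)$, restricted to $[0,n_\ell]$ and to the band. The $j$th unit on this arc gains
$$M(i_{\ell,j},r)-M(i_{\ell,j},r+1).$$
By (C), these gains are nonincreasing in $j$. Integer flows correspond to ordered rankings in the band. By telescoping, the total gain is the weight of the ranking minus $\sum_iM(i,n)$.

Start with the ranking $y^0$ of Section 3.5, whose counts are within 1 of $\widehat N$. Freeze the flow on every chain arc. To optimize an interval of ranks, optimize its two halves recursively and then release the $L$ chain arcs between them, one at a time. At a single rank the flow is forced.

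Just before an arc is released, the flow in the interval is optimal subject to the frozen values. The optimal gain is a concave function of the value prescribed on this arc. By the successive shortest path theorem [14], changing that value by one and restoring balance along a maximum-gain residual path of previously released arcs and source arcs gives an optimal flow for the new value. If no such path exists, the new value is infeasible. We try both directions and continue while the gain improves. The band limits this to $O(W)$ path computations.

The residual graph has no cycle of positive gain, and its arcs join equal or consecutive ranks. To find a best path, eliminate all nodes except its two endpoints, in rank order, keeping the best shortcut between each pair of neighbors. Break ties by the number of original arcs, so that the recovered path is simple. A node has $O(L)$ neighbors when it is eliminated. One path in an interval of $m$ ranks therefore costs $O(L^3m)$ time.

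Releasing all $L$ arcs costs $O(L^4Wm)$, so optimizing the whole band costs $O(L^4Wn\log n)$. Now use $W=O(pL^2)$ and sum over the halved instances. □

### 3.7 The sorting term is necessary

Part (a) below is a counting argument in the spirit of the lower bound in [4]. Part (b) shows that the bound persists when the output is a single number.

**Fact 3.9.** *Consider (1) with $\phi_{\rm po}$, binary logarithmic NDCG and unsorted scores.*

- *(a) For even $n$ and every cutoff, a computation tree of bounded degree whose leaves name optimal rankings has depth $\Omega(n\log n)$.*
- *(b) For $D(r)=1/\log_2(1+r)$ without a cutoff, an algebraic computation tree for the value $\max_yH(y)$ has depth $\Omega(n\log n)$, even when there is only one bad document.*

*Proof.* (a) Let $n=2m$, and let $a$ be a permutation of $1,\dots,m$. Give the $i$th good document the score $m^2(2a_i+1)$ and the $i$th bad document the score $2m^2a_i$. Placing any good–bad pair against score order lowers $w^\top\phi_{\rm po}$ by at least 2, whereas the loss lies in $[0,1]$. Good and bad documents alternate in score order, so that order is the unique optimum. The tree therefore has at least $m!$ leaves.

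(b) Let $m=n-1$ and give the bad document score zero. Put $d_r=m(D(r)-D(r+1))/(2Z)$, so that $d_1>\dots>d_m>0$. If $J$ is the set of good documents ranked above the bad one, then
$$H(J)-H(\emptyset)=\frac2m\Bigl(\sum_{i\in J}s_i-\sum_{r\le|J|}d_r\Bigr).$$
Let $E$ be the set of $s\in\mathbb R^m$ with $s\ge0$, $\|s\|_2=\|d\|_2$ and $\max H=H(\emptyset)$. Every permutation of $d$ lies in $E$.

Conversely, take $s\in E$ and arrange it in nonincreasing order. Its prefix sums are at most those of $d$, so summation by parts gives $\|s\|^2\le s\cdot d$. Hence $\|s-d\|^2=2\|s\|^2-2s\cdot d\le0$. Thus $E$ consists of exactly $m!$ points.

Given $\max H$, membership in $E$ can be decided with $O(m)$ further operations. By Ben-Or's theorem [15], deciding membership in a subset of $\mathbb R^m$ with $\kappa$ connected components needs depth $\Omega(\log\kappa)-O(m)$. Taking $\kappa=m!$ completes the proof. □

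## 4. CONCLUSION

For a fixed number of grades and a logarithmic discount with any cutoff, the most violated NDCG constraint can be found with one sort and linear additional work. This is optimal in the worst case as a function of $n$. With binary relevance, no cutoff and very few good documents, the algorithm of [4] remains preferable because it avoids a full sort.

Our results are asymptotic, and we report no experiments. The band we prove sufficient is wide for five grades, so sharper constants would be useful in practice. The method does not cover reciprocal rank. It also does not reach the sorting bound when the number of grades or discount pieces grows with $n$.
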